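# Corralling Contextual Bandit Algorithms: A Golden-Ratio Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider corralling problems in which the best base learner depends on the context. Each base learner has its own arms and its own finite model class. The corralling algorithm forwards every context to one of them and sees only the reward. A central learner with access to all arms has regret $\tilde O(\sqrt T)$. We prove that this rate cannot be assembled from parts that have it: whichever general-purpose base algorithm with regret $\tilde O(\sqrt t)$ is used, the minimax regret of corralling is $\tilde\Theta(T^{2/3})$. Base learners with larger regret can be corralled better. The smallest exponent that the base learners and the corralling algorithm can attain together is $(\sqrt5-1)/2\approx0.618$. For hierarchies with $D$ levels it is the positive root of $\beta+\beta^D=1$, and we determine every attainable nondecreasing sequence of exponents.

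## 1 Introduction

A corralling algorithm plays a bandit problem through intermediaries. In each round it picks a base learner, the base learner picks an arm, and only the reward comes back. Arora, Marinov and Mohri (2021) studied this problem for stochastic base learners that own private sets of arms. Besides gap-dependent bounds, they proved a closure property: learners with anytime regret $\tilde O(\sqrt t)$ can be combined into one with regret $\tilde O(\sqrt T)$, using logarithmically many copies of each. Delegation therefore costs nothing in the exponent of $T$.

Their motivating applications are an ad server choosing among advertisers and a broker choosing among banks. Both are contextual. The right advertiser depends on the visitor, and the right bank depends on the applicant. A platform of this kind needs to compete with the best learner *for each context*.

We ask whether the closure property survives under this benchmark. We work in the standard realizable model with finitely many arms and finite function classes. A central learner then has regret $\tilde O(\sqrt T)$, with logarithmic dependence on the size of the class (Foster and Rakhlin, 2020). We show that closure fails, and we find the exponents that replace $1/2$.

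**Related work.** Corralling was introduced by Agarwal et al. (2017). Their algorithm, and the stochastic ones of Pacchiano et al. (2020) and Cutkosky et al. (2020), accept contextual base learners but compete with only one of them. Making each routing rule a separate base learner gives bounds polynomial in the number of rules.

Bordt and von Luxburg (2022) study two opaque players without realizability and prove a lower bound polynomial in the number of the first player's policies. Kao et al. (2022) obtain $\sqrt T$ regret for decentralized hierarchies in multi-armed and tabular problems. Hou (2024) gives an $O(T^{D/(D+1)})$ upper bound for trees of depth $D$ with adversarial rewards and no contexts. Two effects related to ours appear in other settings. In tree search, polynomial concentration weakens from level to level (Shah et al., 2020). For index policies with local clocks, exploration rates compose (Gore and Kalyanakrishnan, 2026). To our knowledge, the trade-off established here is new.

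We borrow several tools.

- The lower bound hides a good arm on a rare set of contexts, as in Foster et al. (2021). It handles restarts by a communication argument in the style of Shamir (2014) and Braverman et al. (2016).
- The first algorithm combines layered elimination (Auer, 2002) with defensive forecasting (Vovk et al., 2005). Like Amortila et al. (2024), it ignores small disagreements between models.
- The second algorithm uses the bonus of Exp4.P (Beygelzimer et al., 2011) and one copy per range of sampling probabilities, as in Jin et al. (2023).

**Contributions.** Suppose the learners at level $j$ of a hierarchy, counted from the bottom, must have regret $\tilde O(t^{\beta_j})$ on the $t$ contexts they receive. In Section 3 we show that necessarily

$$\beta_j\,(1+\beta_1\beta_2\cdots\beta_{j-1})\ \ge\ 1\qquad\text{for every }j. \tag{1}$$

This holds even if all levels are designed jointly and may be copied and restarted without limit. In Section 4 we give one algorithm, run at every node, that attains each nondecreasing sequence satisfying (1). Two consequences are shown below.

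| Levels | Top exponent if each level is optimized in turn | Best exponent common to all levels |
|---|---|---|
| $1$ | $1/2$ | $1/2$ |
| $2$ | $2/3$ | $0.618\ldots$ |
| $3$ | $3/4$ | $0.682\ldots$ |
| $D$ | $1-\frac1{D+1}$ | $1-(1+o(1))\frac{\log D}{D}$ |

Thus making the base learners minimax optimal makes the whole system polynomially worse. Section 4.1 gives the exact exponent for black-box base learners. In Section 5 we remove the realizability assumption at the top level and compete with any finite class of routing rules.

## 2 Preliminaries

A *hierarchy of height $D$* is a rooted tree whose leaves all have depth $D$. The leaves are arms and have height $0$. Every other node has at most $K$ children. For $D=2$, the nodes of height $1$ are the base learners and the root is the corralling algorithm.

Playing arm $a$ on context $x$ yields a random reward in $[0,1]$ with mean $V_a(x)$. The *value* $V_v(x)$ of a node $v$ is the largest value of its children. Each internal node observes some features of the context, and different nodes may observe different features. It also holds a class $\mathcal F_v$ of at most $N$ functions $f(x,i)\in[0,1]$, which depend on $x$ only through those features. An *environment* is a choice of reward distributions such that every $\mathcal F_v$ contains the function $f^*(x,i)=V_i(x)$, where $i$ ranges over the children of $v$.

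Each internal node has an algorithm, of which several *copies* may run. When a copy is called on a context, it selects a child. It then calls one of its own copies of that child, or creates a fresh one. A restart is the creation of a fresh copy. The calls end at an arm, whose reward is shown to all copies on the path. A copy knows only the features, its own choices and the rewards of the calls it has received. We call such a system *modular*.

Unless stated otherwise, contexts may depend on everything that happened earlier. If a copy of $v$ receives contexts $x_1,x_2,\ldots$ and these calls end at arms $a_1,a_2,\ldots$, its regret is

$$R(n)=\sum_{t=1}^n\big(V_v(x_t)-V_{a_t}(x_t)\big).$$

**Definition 2.1.** A vector $(\beta_1,\ldots,\beta_D)\in(0,1)^D$ is *attainable* if there is a constant $C$ such that every hierarchy of height $D$ admits a modular system with the following property. For every environment, every rule for choosing contexts and every $\delta\in(0,1)$, a copy of a node of height $j$ satisfies, with probability at least $1-\delta$,

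$$R(t)\le C\big(K\log(3Nt/\delta)\big)^C\,t^{\beta_j}\qquad\text{for all }t\ge1 .$$

**Notation.** We write $[n]=\{1,\ldots,n\}$, $(z)_+=\max\{z,0\}$ and $L=\lceil\log_2T\rceil+1$. Empty products equal $1$. The expectation $\mathbb E_t$ is conditional on the current context and the whole past, including all internal states. The *conditional regret* of a copy on its $t$-th call is

$$s_t=V_v(x_t)-\mathbb E_t[V_{a_t}(x_t)]\in[0,1].$$

The notations $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $K$, $\log N$ and $\log T$, for fixed height and exponents.

## 3 Lower bounds for arbitrary base learners

Consider two levels. Suppose a base learner looks worse than a safe alternative, and one of its arms looks worse than its other arms. Suppose this arm may in fact be the best of all on an unknown set of contexts of probability $\epsilon$.

A root with regret $R$ can forward only about $R$ contexts to this learner. A learner with regret $t^\beta$ can try the doubtful arm on only about $R^\beta$ of them. The set is therefore missed when $\epsilon\approx R^{-\beta}$, at a cost of $\epsilon T$. This suggests $R\gtrsim T^{1/(1+\beta)}$.

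Restarts appear to offer a way out, since each fresh copy has a fresh exploration budget. The main step of the proof shows that many short-lived copies cannot pool what they learn.

**Theorem 3.1.** *Let $D\ge1$, $c\ge1$ and $\beta_1,\ldots,\beta_{D-1}\in(0,1]$. Put $b=\beta_1\cdots\beta_{D-1}$ and $A=(4Dc)^{D-1}$, and let $T\ge1152A$. There is a hierarchy of height $D$, with $K=3$, $N=T^5+1$ and i.i.d. contexts, for which the following holds. Run for $T$ rounds a system of either of these types.*

*(a) A modular system with any number of copies. In every environment, with probability at least $7/8$, every copy of a node of height $j<D$ has regret at most $ct^{\beta_j}$, where $t$ is its number of calls.*

*(b) Any policy, with access to all features and all arms. In every environment, with probability at least $7/8$, every node of height $j<D$ has regret at most $ct^{\beta_j}$ on the $t$ rounds whose arm lies below it.*

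*Then in some environment the regret of the root satisfies*

$$\mathbb E[R(T)]\ \ge\ \frac1{32D}\Big(\frac{T}{32A}\Big)^{1/(1+b)} .$$

The hierarchy has $D+2$ arms, so an unconstrained central learner has regret $O(\sqrt{DT\log T})$ on it. Part (b) shows that communication does not help as long as each participant insists on low regret over its own traffic. The proof is in Appendix A. It also covers guarantees that hold only in expectation, provided the number of copies is polylogarithmic.

**Corollary 3.2.** *Every attainable vector satisfies (1).*

## 4 Elimination-style corralling algorithm

A regret bound limits how much a learner loses, but not where. The learner may spend its whole budget on the few contexts that its parent needs to evaluate. We therefore track a guarantee that forces losses to be spread out. It is related to the uniform-PAC bounds of Dann et al. (2017).

**Definition 4.1.** Let $p\ge1$, $b\in(0,1]$, $\Lambda\ge1$ and $\delta>0$. An algorithm has a *$(p,b)$-moment bound* up to time $T$, with constant $\Lambda$ and failure probability $\delta$, if for every rule for choosing contexts and every $n\le T$,

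$$\mathbb P\Big[\sum_{t=1}^n s_t^{\,p}\le\Lambda n^{1-b}\Big]\ge1-\delta .$$

By Hölder's inequality, such a bound gives

$$\sum_{t\le n}s_t\le\Lambda^{1/p}n^{1-b/p}. \tag{2}$$

Random exploration adds a small amount to every $s_t$ and makes large values of $s_t$ rarer. It can therefore worsen the regret while improving $b$.

The algorithm has one layer for each accuracy $\Delta_m=2^{-m}$. Each layer has its own copies of the children and its own forecasts of their values. A layer discards the children that look inferior and passes the rest to the next layer. Let

$$\psi(z)=\operatorname{sign}(z)\min\{1,(|z|-1)_+\}.$$

This function is continuous, vanishes on $[-1,1]$, and equals $\pm1$ when $|z|\ge2$.

> **Algorithm 1: Layered corralling**
>
> *Input:* exponent $\beta$, class $\mathcal F$, base learners $\mathcal A_1,\ldots,\mathcal A_K$.
>
> Set $W_m(f)=1$ for all $m\ge0$ and $f\in\mathcal F$. The copy $\mathcal A_{m,i}$ of $\mathcal A_i$ is created at its first use. On the $t$-th call, with context $x_t$:
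>
> 1. Set $\eta_t=t^{\beta-1}$, $\;\bar m_t=\lceil\log_2(1/\eta_t)\rceil$ and $S_{t,0}=[K]$.
> 2. For $m=0,\ldots,\bar m_t$ and each $i$, let $y_{t,m,i}$ be the smallest $y\in[0,1]$ with
> $$\sum_{f\in\mathcal F}W_m(f)\,\psi\Big(\frac{f(x_t,i)-y}{\Delta_m}\Big)=0,$$
> and set $S_{t,m+1}=\{i\in S_{t,m}: y_{t,m,i}\ge\max_{j\in S_{t,m}}y_{t,m,j}-4\Delta_m\}$.
> 3. Draw $m_t\in\{0,\ldots,\bar m_t\}$ with probabilities $q_{t,m}\propto2^m$. Draw $i_t$ uniformly from $S_{t,m_t}$.
> 4. Call $\mathcal A_{m_t,i_t}$ and observe the reward $r_t$.
> 5. With $m=m_t$ and $y_t=y_{t,m,i_t}$, multiply each $W_m(f)$ by
> $$1+\frac{\Delta_m}4\,\psi\Big(\frac{f(x_t,i_t)-y_t}{\Delta_m}\Big)(r_t-y_t).$$

The weights stay positive. The sum in Step 2 is continuous in $y$, nonnegative at $0$ and nonpositive at $1$, so the root exists. The algorithm needs no horizon, no confidence level and no information about the arms of its children.

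**Theorem 4.2.** *Suppose every base learner has a $(p,b)$-moment bound up to time $T$, with constant $\Lambda$ and failure probability $\delta<1$. Let*

$$\max\Big\{1-\frac bp,\ \frac1{1+b}\Big\}\le\beta<1,\qquad b'=\beta b,\qquad p'=\frac{\beta b}{1-\beta}. \tag{3}$$

*Then Algorithm 1 has a $(p',b')$-moment bound up to time $T$, with failure probability $(K+4)L\delta$ and constant*

$$\Lambda'=C\big(L^{p'}+K^2L\Lambda\,(1+\log(N/\delta))\big),$$

*where $C$ depends only on $p$, $b$ and $\beta$.*

Since $1-b'/p'=\beta$, the regret is $\tilde O(T^\beta)$ when $\Lambda$ is polylogarithmic. The conclusion has the same form as the hypothesis, so the theorem can be iterated. With a common exponent $\beta$, level $j$ controls the moment of order $\beta^j/(1-\beta)$. The iteration continues as long as this order is at least $1$.

**Theorem 4.3.** *A nondecreasing vector $(\beta_1,\ldots,\beta_D)\in(0,1)^D$ is attainable if and only if it satisfies (1). It is then attained by running Algorithm 1 with exponent $\beta_j$ at every node of height $j$. In particular, $(\beta,\ldots,\beta)$ is attainable if and only if $\beta+\beta^D\ge1$.*

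Both theorems are proved in Appendix B. The system creates at most $L^D$ copies of any node. It therefore also meets the requirement of Theorem 3.1(b), with polylogarithmic $c$.

### 4.1 Tightness for black-box base learners

Theorem 4.2 also applies to base learners that we do not design.

A learner with regret $\tilde O(t^\alpha)$ has a $(1,1-\alpha)$-moment bound, by Lemma B.1. Such learners can be corralled with regret $\tilde O(T^{1/(2-\alpha)})$. For $\alpha=1/2$ this is $\tilde O(T^{2/3})$, which by Theorem 3.1 no choice of such learners improves for general finite classes.

Special classes can behave better. The analysis of optimistic linear bandits bounds the sum of squared instantaneous regrets by $\tilde O(d^2)$ in dimension $d$ (Abbasi-Yadkori et al., 2011). This is a $(2,1)$-moment bound, so these learners can be corralled at rate $\sqrt T$.

The first term of the maximum in (3) is the regret exponent of the base learners themselves. The second term cannot be lowered for any $b$.

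**Theorem 4.4.** *Let $b\in(0,1]$ and $T\ge1152$. There is a hierarchy of height $2$, with $K=3$, $N=T^5+1$ and i.i.d. contexts, with the following property. For every algorithm at the root, there are an environment and base learners such that*

$$\mathbb E[R(T)]\ge\tfrac1{64}(T/32)^{1/(1+b)}.$$

*In that environment, the base learners satisfy $\sum_{t\le n}s_t^p\le3n^{1-b}\log_2T$ for all $n$, all $p\ge1$ and all context sequences.*

## 5 Corralling using exponential weights

A platform may have no reliable model for the values of its base learners. At the root, none is needed. Let $\mathcal G$ be any finite set of routing rules, each mapping the root's features to $[K]$. We compete with the best rule, under the benchmark that every base learner acts optimally on the contexts the rule sends it.

The algorithm adds a bonus $\eta/w$ to a learner sampled with probability $w$. The bonus pays for conditional regret below that level, and the moment bound pays for the rest.

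> **Algorithm 2: Corralling with routing rules**
>
> *Input:* $T$, $\beta$, $\mathcal G$, base learners $\mathcal A_1,\ldots,\mathcal A_K$. Set $\eta=T^{\beta-1}$. In round $t$:
>
> 1. Give each $g\in\mathcal G$ a probability proportional to $\exp\big(\frac\eta2\sum_{\tau<t}\hat r_\tau(g(x_\tau))\big)$. Let $Q_{t,i}$ be the total probability of the rules with $g(x_t)=i$.
> 2. Draw $i_t$ from $w_{t,i}=(1-K\eta)Q_{t,i}+\eta$.
> 3. Call the copy $\mathcal A_{m,i_t}$ with $m=\lfloor\log_2(1/w_{t,i_t})\rfloor$ and observe $r_t$.
> 4. For all $i$, set $\hat r_t(i)=(r_t\mathbf 1\{i_t=i\}+\eta)/w_{t,i}$.

**Theorem 5.1.** *Let $p\ge1$, $b\in(0,1]$ and $\Lambda\ge1$. Suppose every base learner satisfies $\mathbb E\sum_{t\le n}s_t^p\le\Lambda n^{1-b}$ for all $n\le T$ and all rules for choosing contexts. Let $\beta$ satisfy (3), and suppose $KT^{\beta-1}\le1/2$. Then for every $g\in\mathcal G$, Algorithm 2 satisfies*

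$$\mathbb E\sum_{t=1}^T\big(V_{g(x_t)}(x_t)-r_t\big)\le2T^{1-\beta}\log|\mathcal G|+16KL\Lambda\,T^\beta .$$

The proof is in Appendix C. With $p=1$ and $b=1/2$, the hypothesis is an anytime bound on expected regret, as assumed by Arora et al. (2021), and the rate is $T^{2/3}$. If the base learners run Algorithm 1 with $\beta=(\sqrt5-1)/2$, the rate is $T^{\beta}$. Our lower bounds apply to this setting too, with $\mathcal G$ the $T^5+1$ optimal routing rules of the construction.

## 6 Conclusion

When the best learner varies with the context, $\sqrt T$ regret is not preserved by corralling. The exploration a learner can afford on its own traffic is less than its parent needs, and (1) gives the exact trade-off.

Several questions remain. We have not optimized the dependence on $K$, $\log N$ or $D$. Both algorithms enumerate their classes, and oracle-efficient versions would be useful. Condition (1) is necessary for all exponent vectors, but we proved sufficiency only for nondecreasing ones.

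## References

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

A. Agarwal, H. Luo, B. Neyshabur, R. E. Schapire. Corralling a band of bandit algorithms. COLT, 2017.

P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. COLT, 2024.

R. Arora, T. V. Marinov, M. Mohri. Corralling stochastic bandit algorithms. AISTATS, 2021.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.

A. Beygelzimer, J. Langford, L. Li, L. Reyzin, R. E. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS, 2011.

S. Bordt, U. von Luxburg. A bandit model for human-machine decision making with private information and opacity. AISTATS, 2022.

M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

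A. Cutkosky, A. Das, M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.

C. Dann, T. Lattimore, E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. NeurIPS, 2017.

D. J. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.

D. J. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. COLT, 2021.

A. Gore, S. Kalyanakrishnan. Local indices are not enough: Synchrony and global information in bandit algorithms. arXiv:2611.33056, 2026.

I-H. Hou. Distributed no-regret learning for multi-stage systems with end-to-end bandit feedback. MobiHoc, 2024.

T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, H. Luo. No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS, 2023.

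H. Kao, C.-Y. Wei, V. Subramanian. Decentralized cooperative reinforcement learning with hierarchical information structure. ALT, 2022.

A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore, C. Szepesvári. Model selection in contextual stochastic bandit problems. NeurIPS, 2020.

D. Shah, Q. Xie, Z. Xu. Non-asymptotic analysis of Monte Carlo tree search. SIGMETRICS, 2020.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.

V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.

## A Proofs from Section 3

### A.1 The construction

Set

$$n=\Big(\frac T{32A}\Big)^{1/(1+b)},\qquad \nu=An^b,\qquad \epsilon=\frac1{8\nu},\qquad M=T^5 .$$

Then $n\ge6$ and $\epsilon T=4n$.

A context is a pair $x=(u,z)\in\{0,1\}^M\times\{-1,1\}^M$. All coordinates are independent, with $u_\theta\sim\mathrm{Ber}(\epsilon)$ and $z_\theta$ uniform.

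The tree contains a path $v_D,\ldots,v_1$, where $v_j$ has height $j$. The node $v_1$ observes $(u,z)$, and all other nodes observe only $u$. Each $v_j$ has a *safe* child, which leads through nodes with a single child to an arm of constant mean $\frac12+\frac j{4D}$. The node $v_1$ also has two *risky* arms $a\in\{-1,1\}$. All rewards are Bernoulli.

In environment $0$, both risky arms have mean $\frac12$. In environment $\theta\in[M]$, the risky arm $a$ has mean $\frac12(1+a\,u_\theta z_\theta)$. The value of $v_j$ is then $1$ if $\theta\ge1$ and $u_\theta=1$, and $\frac12+\frac j{4D}$ otherwise. It depends only on $u$. Each node can therefore be given a class with one function per environment. Let $\mathbb P_\theta$ be the law of the run in environment $\theta$.

Write $U=(u_1,\ldots,u_T)$, and for $E\subseteq[T]$ let $H_\theta(E)=\sum_{t\in E}u_{t,\theta}$. Call $U$ *balanced* if, for all $E\subseteq[T]$ and $h\in[T]$,

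$$\frac1M\big|\{\theta\in[M]:H_\theta(E)\ge h\}\big|\le\mathbb P[\mathrm{Bin}(|E|,\epsilon)\ge h]+T^{-2}. \tag{4}$$

By Hoeffding's inequality and a union bound, $U$ fails to be balanced with probability at most $T2^Te^{-2T}\le1/8$. If $|E|\le\nu$, the binomial probability in (4) is at most $(\nu\epsilon)^h=8^{-h}$.

### A.2 Proof of Theorem 3.1

If $\mathbb E_0[R(T)]\ge n/(32D)$, we are done. Assume the opposite.

**Step 1: risky arms are rarely played in environment $0$.** Say that a round *descends* at $v_j$ if it reaches $v_j$ and does not go to the safe child. In environment $0$, such a round adds at least $1/(4D)$ to the regret of $v_j$. By Markov's inequality, with probability at least $7/8$ at most $n$ rounds descend at the root.

Suppose this event and the event in the hypothesis of the theorem both occur. Put $n_D=n$ and $n_j=4Dc\,n_{j+1}^{\beta_j}$. Then $n_1\le An^b=\nu$.

In case (a), each copy of $v_j$ is called by a single copy of $v_{j+1}$. By downward induction, it receives at most $n_{j+1}$ calls, of which at most $n_j$ descend. So *each copy* of $v_1$ plays risky arms at most $\nu$ times. In case (b), the same induction shows that risky arms are played at most $\nu$ times *in total*.

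**Step 2: the good event.** Let $\omega$ collect all random seeds of the system, and let $\tau=(a_t,r_t)_{t\le T}$ be the transcript of arms and rewards. Let $G$ be the event that the following all hold:

- at most $n$ rounds descend at the root;
- the bound on risky plays from Step 1 holds;
- $U$ is balanced;
- in case (a) only, $\mathbb P_0[\tau\mid\omega,U]\ge6^{-T}/8$.

In case (a), $(\omega,U)$ and the past transcript determine which copy of $v_1$ is called next, or which safe arm is played if none is called. So at most $6^T$ transcripts are possible given $(\omega,U)$, and the last condition fails with probability at most $1/8$. In both cases $G$ is determined by $(\omega,U,\tau)$, and $\mathbb P_0[G]\ge1/2$. We claim that

$$\frac1M\sum_{\theta=1}^M\mathbb P_\theta[G]\ge\frac34\,\mathbb P_0[G]\ge\frac38 . \tag{5}$$

**Step 3: proof of (5) in case (b).** Fix a complete history in $G$, and let $E$ be its set of risky rounds. If $H_\theta(E)=0$, the history has likelihood ratio $1$ between environments $\theta$ and $0$. By (4) with $h=1$, this holds for a fraction at least $7/8-T^{-2}\ge3/4$ of all $\theta$. Integrating over $G$ gives (5).

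**Step 4: proof of (5) in case (a).** Fix $(\omega,U,\tau)\in G$. These data determine the set $I_k$ of rounds in which the $k$-th copy of $v_1$ is called, and the subset $E_k$ in which it plays a risky arm. The sets $I_k$ are disjoint, there are at most $T$ of them, and $|E_k|\le\nu$.

Let $Z_k=(z_t)_{t\in I_k}$. Let $B_k$ be the set of values of $Z_k$ for which copy $k$, given the rewards in $\tau$, plays the arms in $\tau$. Define

$$\Gamma_{k,\theta}=\prod_{t\in E_k}\big(1+(2r_t-1)\,a_t\,u_{t,\theta}\,z_{t,\theta}\big),\qquad\Gamma_{k,0}=1 .$$

Let $w\le1$ be the product over all rounds of the probability of $r_t$ given $a_t$ in environment $0$. Given all signs, the probability of $\tau$ in environment $\theta$ is $w\prod_k\mathbf 1\{Z_k\in B_k\}\Gamma_{k,\theta}$.

For the rest of this step, $\mathbb P$ and $\mathbb E$ without a subscript refer to independent uniform signs. The $Z_k$ are independent, so

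$$\mathbb P_0[\tau\mid\omega,U]=w\prod_k\mathbb P[B_k],\qquad
\frac{\mathbb P_\theta[\tau\mid\omega,U]}{\mathbb P_0[\tau\mid\omega,U]}=\prod_k\mathbb E[\Gamma_{k,\theta}\mid B_k]. \tag{6}$$

The first identity and the definition of $G$ give $\sum_k\log(1/\mathbb P[B_k])\le T\log6+\log8\le4T$.

Let $d_{k,\theta}$ be the total variation distance between the law of $(z_{t,\theta})_{t\in I_k}$ given $B_k$ and the uniform law. The law of $Z_k$ given $B_k$ has relative entropy $\log(1/\mathbb P[B_k])$ with respect to the uniform law. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Pinsker's inequality therefore gives $\sum_{k,\theta}d_{k,\theta}^2\le2T$. By Cauchy–Schwarz,

$$\frac1M\sum_{k,\theta}d_{k,\theta}\le T\sqrt{2/M}. \tag{7}$$

The variable $\Gamma_{k,\theta}$ depends only on $(z_{t,\theta})_{t\in I_k}$, has mean $1$, and lies in $[0,2^{H_\theta(E_k)}]$. Let $h=\lceil\log_2T\rceil$. If $H_\theta(E_k)<h$, then $\Gamma_{k,\theta}\le T$. Hence

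$$\big(1-\mathbb E[\Gamma_{k,\theta}\mid B_k]\big)_+\le\mathbf 1\{H_\theta(E_k)\ge h\}+T\,d_{k,\theta}.$$

For nonnegative numbers, $\prod_ky_k\ge1-\sum_k(1-y_k)_+$. By (4) and (7), the average over $\theta$ of the ratio in (6) is thus at least

$$1-T\big(T^{-3}+T^{-2}\big)-T^2\sqrt{2/M}\ \ge\ 1-\frac2T-\sqrt{\frac2T}\ \ge\ \frac34 .$$

Integrating over $G$ gives (5).

**Step 5: regret in the other environments.** The count $H_\theta([T])$ is binomial with mean $4n$. By Chernoff's bound, it is below $2n$ with probability at most $e^{-n/2}<1/16$. Suppose it is at least $2n$ and $G$ occurs. Then at least $n$ rounds with $u_{t,\theta}=1$ go to the root's safe child. Each costs $1/4$ in environment $\theta$. By (5),

$$\frac1M\sum_{\theta=1}^M\mathbb E_\theta[R(T)]\ge\Big(\frac38-\frac1{16}\Big)\frac n4\ge\frac n{32D}. \qquad\blacksquare$$

*Guarantees in expectation.* Suppose instead that each node has at most $Q$ copies, and that a copy of height $j$ has expected regret at most $c_0t^{\beta_j}$ at every fixed time $t$. Take $c=8DQc_0$. The total regret of the copies of $v_j$, each over its first $\lfloor n_{j+1}\rfloor$ calls, has mean at most $Qc_0n_{j+1}^{\beta_j}$. It exceeds $cn_{j+1}^{\beta_j}$ with probability at most $1/(8D)$. So the conclusion of Step 1 for case (b) holds, and the same lower bound follows.

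### A.3 Proof of Corollary 3.2

Fix $j\le D$ and a large $T$. Let $C$ be as in Definition 2.1, enlarged to be at least $1$. Set $N=T^5+1$ and $c=C(3\log(24jNT^2))^C$. Take the hierarchy of Theorem 3.1 with height $j$, and extend it to height $D$ by a path above its root.

Run the node $v_j$ for $T$ rounds. At most $jT$ copies are called. Apply Definition 2.1 to each with $\delta=1/(8jT)$. A union bound shows that the system is of type (a). The expected regret of $v_j$ is at most $cT^{\beta_j}+1$. Since $c$ is polylogarithmic in $T$, Theorem 3.1 and $T\to\infty$ give $\beta_j\ge1/(1+\beta_1\cdots\beta_{j-1})$. $\blacksquare$

## B Proofs from Section 4

**Lemma B.1.** *Let $X_1,\ldots,X_T\in[0,1]$ be adapted to a filtration, with conditional means $\bar X_t$. Let $\sigma_t\in[-1,1]$ be predictable and let $\lambda>0$. Each of the following holds with probability at least $1-\delta$:*

$$\sum_tX_t\le2\sum_t\bar X_t+\log\tfrac1\delta,\qquad
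\sum_t\bar X_t\le2\sum_tX_t+2\log\tfrac1\delta,$$

$$\sum_t\sigma_t(\bar X_t-X_t)\le\frac\lambda8\sum_t|\sigma_t|+\frac1\lambda\log\tfrac1\delta .$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Together with Hoeffding's lemma, these show that

$$e^{\sum(X_t-2\bar X_t)},\qquad e^{\sum(\bar X_t/2-X_t)},\qquad e^{\sum(\lambda\sigma_t(\bar X_t-X_t)-\lambda^2\sigma_t^2/8)}$$

are supermartingales. Apply Markov's inequality and $\sigma_t^2\le|\sigma_t|$. $\blacksquare$

### B.1 Proof of Theorem 4.2

It suffices to bound the sum up to time $T$, since the same argument applies to any smaller time. Condition (3) gives

$$\beta\ge\tfrac12,\qquad p'\ge1,\qquad p'\ge p-b. \tag{8}$$

For $m\le\bar m_t$ we have $q_{t,m}\Delta_m=1/(2^{\bar m_t+1}-1)$, so

$$\eta_t/4\le q_{t,m}\Delta_m\le\eta_t. \tag{9}$$

At most $L$ layers are used. Let $\ell=1+\log(N/\delta)$. Let $s'_t$ be the conditional regret of the copy called in round $t$. Given the past, $x_t$, $m_t$ and $i_t$, the reward $r_t$ has mean $V_{i_t}(x_t)-s'_t$. Define

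$$\mathcal T_m=\{t\le T:m_t=m\},\qquad\sigma_t=\psi\Big(\frac{V_{i_t}(x_t)-y_t}{\Delta_{m_t}}\Big),\qquad\Sigma_m=\sum_{t\in\mathcal T_m}|\sigma_t| .$$

**Step 1: the regret of one round.** Say that layer $m\le\bar m_t$ *errs* in round $t$ if $|y_{t,m,i}-V_i(x_t)|\ge2\Delta_m$ for some $i\in S_{t,m}$. Let $m_t^*$ be the first layer that errs. If none does, set $m_t^*=\infty$ and $\Delta_\infty=0$.

We claim that for $m\le\min\{m_t^*,\bar m_t\}$, the set $S_{t,m}$ contains an optimal child $i^*$, and all its members have value within $16\Delta_m$ of optimal. This is clear for $m=0$. Suppose it holds for $m$ and layer $m$ does not err. Then $y_{t,m,i^*}\ge y_{t,m,j}-4\Delta_m$ for all $j\in S_{t,m}$, so $i^*$ survives. Every survivor $i$ satisfies

$$V_i(x_t)\ge y_{t,m,i}-2\Delta_m\ge y_{t,m,i^*}-6\Delta_m\ge V_{i^*}(x_t)-16\Delta_{m+1}.$$

This proves the claim. The sets are nested, so members of layers beyond $m_t^*$ are within $16\Delta_{m_t^*}$ of optimal. By (9),

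$$s_t\le16L\eta_t+16\Delta_{m_t^*}+\mathbb E_t[s'_t]. \tag{10}$$

**Step 2: concentration.** Let $n_m=\min\{T,\lfloor5\ell T^\beta/\Delta_m\rfloor\}$. By (8) and (9), $\sum_tq_{t,m}\le2T^\beta/\Delta_m$. With probability at least $1-(K+4)L\delta$, the following hold for all $m$ and $i$.

1. $|\mathcal T_m|\le n_m$.
2. Over the first $n_m$ calls of $\mathcal A_{m,i}$, the $p$-th powers of its conditional regrets sum to at most $\Lambda n_m^{1-b}$.
3. With $\lambda=\Delta_m/4$, we have $\sum_{t\in\mathcal T_m}\sigma_t(V_{i_t}(x_t)-s'_t-r_t)\le\frac\lambda8\Sigma_m+\frac1\lambda\log\frac1\delta$.
4. $\sum_t\mathbb E_t[\mathbf 1\{m_t=m\}|\sigma_t|]\le2\Sigma_m+2\ell$.
5. $\sum_t\mathbb E_t[(s'_t)^{p'}]\le2\sum_t(s'_t)^{p'}+2\ell$.

Item 2 is the hypothesis of the theorem. It applies because each copy receives an adaptively chosen sequence of contexts, which we extend arbitrarily if it is too short. The other items follow from Lemma B.1. We work on this event. Items 1 and 2 give

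$$\sum_{t\in\mathcal T_m}(s'_t)^p\le K\Lambda n_m^{1-b}. \tag{11}$$

**Step 3: each layer rarely errs.** Fix $m$, and write $\Delta=\Delta_m$ and $\lambda=\Delta/4$. By the choice of $y_t$, the update leaves $\sum_fW_m(f)$ unchanged. So $W_m(f^*)\le N$ at all times. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\log N\ge\lambda\sum_{t\in\mathcal T_m}\sigma_t(r_t-y_t)-\lambda^2\Sigma_m .$$

The definition of $\psi$ gives $\sigma_t(V_{i_t}(x_t)-y_t)\ge\Delta|\sigma_t|$. Combining these facts with item 3,

$$\sum_{t\in\mathcal T_m}|\sigma_t|\Big(\Delta-\frac98\lambda-s'_t\Big)\le\frac\ell\lambda .$$

For every $s\ge0$ we have $s\le\Delta/8+(8/\Delta)^{p-1}s^p$. Also $\Delta-\frac98\lambda-\frac\Delta8\ge\frac\Delta2$. With (11), this yields

$$\Sigma_m\le8\ell\Delta^{-2}+8^pK\Lambda\Delta^{-p}n_m^{1-b}.$$

Let $e_m$ be the number of rounds in which layer $m$ errs. In each such round, an inaccurate child is drawn at layer $m$ with probability at least $q_{t,m}/K\ge\eta_T/(4K\Delta)$, and then $|\sigma_t|=1$. By item 4 and the definition of $n_m$,

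$$e_m\le8K\Delta T^{1-\beta}(\Sigma_m+\ell)\le72K\ell\,T^{1-\beta}\Delta^{-1}+40\cdot8^pK^2\Lambda\ell\,T^{1-\beta b}\Delta^{b-p}.$$

By (8) and $b\le1$, it follows that

$$\Delta_m^{p'}e_m\le(72+40\cdot8^p)\,K^2\Lambda\ell\,T^{1-b'}. \tag{12}$$

**Step 4: summation.** Since $p'\ge1$, convexity and (10) give

$$s_t^{p'}\le3^{p'-1}\Big((16L\eta_t)^{p'}+(16\Delta_{m_t^*})^{p'}+\mathbb E_t[(s'_t)^{p'}]\Big).$$

We sum each term over $t$.

- For the first term, $\eta_t^{p'}=t^{-b'}$, whose sum is at most $T^{1-b'}/(1-b')$.
- For the second, $\sum_t\Delta_{m_t^*}^{p'}\le\sum_m\Delta_m^{p'}e_m$, which is at most $L$ times the right side of (12).
- For the third, $p-p'\le b$ implies $s^{p'}\le\eta_T^{p'}+\eta_T^{-b}s^p$ for all $s\in[0,1]$. By (11) and $n_m\le T$,
$$\sum_t(s'_t)^{p'}\le T^{1-b'}+T^{b(1-\beta)}KL\Lambda T^{1-b}=(1+KL\Lambda)T^{1-b'}.$$
Item 5 transfers this bound to the conditional expectations.

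Adding the three bounds gives $\sum_ts_t^{p'}\le\Lambda'T^{1-b'}$. $\blacksquare$

### B.2 Proof of Theorem 4.3

Necessity is Corollary 3.2. For sufficiency, fix $T$ and $\delta$, and put $\delta_0=\delta/\big(4T^2((K+4)L)^D\big)$. Let $p_0=b_0=1$, and for $j\ge1$ let

$$b_j=\beta_1\cdots\beta_j,\qquad p_j=\frac{b_j}{1-\beta_j}.$$

An arm has zero conditional regret. It therefore has a $(p_0,b_0)$-moment bound with constant $1$ and failure probability $\delta_0$.

We check that $\beta_j$ satisfies (3) for $(p_{j-1},b_{j-1})$. The quantity $1-b_{j-1}/p_{j-1}$ equals $0$ for $j=1$ and $\beta_{j-1}\le\beta_j$ for $j\ge2$. The inequality $\beta_j\ge1/(1+b_{j-1})$ is (1).

By induction using Theorem 4.2, a node of height $j$ has a $(p_j,b_j)$-moment bound with failure probability at most $\delta/(4T^2)$. Its constant $\Lambda_j$ is polynomial in $K$ and $\log(3NT/\delta)$. By (2) and Lemma B.1, with probability at least $1-\delta/(2T^2)$,

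$$R(T)\le2\Lambda_j^{1/p_j}T^{\beta_j}+\log(4T^2/\delta).$$

The algorithms depend on neither $T$ nor $\delta$, so a union bound over $T\ge1$ gives attainability. For a constant vector, the strongest condition in (1) is $\beta+\beta^D\ge1$. $\blacksquare$

### B.3 Proof of Theorem 4.4

Use the construction of Appendix A.1 with $D=2$, the given $b$, and $A$ replaced by $1$. Thus $n=(T/32)^{1/(1+b)}$ and $\epsilon=n^{-b}/8$. Let $h(t)=\lceil3t^{1-b}\log_2T\rceil$.

In environment $0$, let $v_1$ always play its safe arm, which is optimal. In environment $\theta\ge1$, let it play an optimal arm on its $t$-th call if at least $h(t)$ of its first $t$ contexts have $u_\theta=1$, and the safe arm otherwise. Since $h$ is nondecreasing, fewer than $h(t)$ of its first $t$ calls have positive regret. This gives the stated moment bound.

If $\mathbb E_0[R(T)]\ge n/64$, we are done. Otherwise, let $G$ be the event that $U$ is balanced and at most $n$ rounds descend at the root. As in Appendix A.2, $\mathbb P_0[G]\ge3/4$.

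Couple all environments by using the same contexts, seeds and safe-arm rewards. For each round that reaches $v_1$ in the run in environment $0$, let $E$ be the set of calls received so far by the active copy, including the current one. The run in environment $\theta$ is identical to that run unless $H_\theta(E)\ge h(|E|)$ for one of these sets.

There are at most $T$ such sets. On $G$, each has $|E|\le n$, so $\epsilon|E|\le|E|^{1-b}/8$. With $h=h(|E|)$,

$$\mathbb P[\mathrm{Bin}(|E|,\epsilon)\ge h]\le(e\epsilon|E|/h)^h\le2^{-h}\le T^{-3}.$$

By (4), the runs are identical for a fraction at least $1-2/T$ of all $\theta$. Hence (5) holds, and Step 5 of Appendix A.2 completes the proof. $\blacksquare$

## C Proof of Theorem 5.1

Since $w_{t,i}\ge\eta$, we have $0\le\frac\eta2\hat r_t(i)\le1$. The usual potential argument for exponential weights, with $e^z\le1+z+z^2$ for $z\le1$, gives

$$\sum_t\hat r_t(g(x_t))\le\frac{2\log|\mathcal G|}\eta+\sum_{t,i}Q_{t,i}\hat r_t(i)+\frac\eta2\sum_{t,i}Q_{t,i}\hat r_t(i)^2 .$$

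We have $Q_{t,i}\le w_{t,i}/(1-K\eta)$ and $K\eta\le1/2$. Therefore

$$\sum_iQ_{t,i}\hat r_t(i)\le r_t+4K\eta,\qquad
\mathbb E_t\sum_iQ_{t,i}\hat r_t(i)^2\le2\sum_i\frac{2w_{t,i}+2\eta^2}{w_{t,i}}\le8K .$$

Let $s_{t,i}$ be the conditional regret of the copy that would be called if $i_t=i$. Then $\mathbb E_t\hat r_t(i)=V_i(x_t)-s_{t,i}+\eta/w_{t,i}$. It follows that

$$\mathbb E\sum_t\big(V_{g(x_t)}(x_t)-r_t\big)\le\frac{2\log|\mathcal G|}\eta+8K\eta T+\mathbb E\sum_{t,i}\Big(s_{t,i}-\frac\eta{w_{t,i}}\Big)_+. \tag{13}$$

If $2^{-m-1}<w\le2^{-m}$, then

$$(s-\eta/w)_+\le s^p(\eta/w)^{1-p}\le2\eta^{1-p}2^{m(2-p)}\cdot w\,s^p .$$

Let $X_{m,i}$ be the sum of the $p$-th powers of the conditional regrets of $\mathcal A_{m,i}$ over the calls it receives. Since $w_{t,i}$ is the probability of calling learner $i$, the last term of (13) is at most

$$\sum_{m,i}2\eta^{1-p}2^{m(2-p)}\,\mathbb E[X_{m,i}], \tag{14}$$

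where $m$ ranges over the at most $L$ integers with $1\le2^m\le1/\eta$.

The copy $\mathcal A_{m,i}$ is called with conditional probability at most $2^{-m}$ in each round. Its number of calls $Y$ therefore satisfies $\mathbb E[e^Y]\le\exp(2^{1-m}T)$. Let $n=\min\{T,\lceil2^{1-m}T\rceil\}$. If $n=T$ then $(Y-n)_+=0$, and otherwise $\mathbb E(Y-n)_+\le\mathbb E[e^{Y-n}]\le1$. Also $2^{-m}T\ge\eta T\ge1$, so $n\le3\cdot2^{-m}T$. Hence

$$\mathbb E[X_{m,i}]\le\Lambda n^{1-b}+1\le4\Lambda(2^{-m}T)^{1-b}.$$

Each term of (14) is thus at most

$$8\Lambda\,T^{1-b}\eta^{1-p}2^{m(1+b-p)}\le8\Lambda\,T^{1-b}\max\{\eta^{1-p},\eta^{-b}\}\le8\Lambda\,\eta T .$$

The last inequality uses $p(1-\beta)\le b$ and $(1+b)(1-\beta)\le b$, which are the two conditions in (3). Substituting into (13) with $\eta T=T^\beta$ gives the bound. $\blacksquare$
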